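\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{Bandit Random Walk Learning:\\ A Short Proof of the Error Bound and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a model that is trained along a random walk on a graph, with a sleeping multi-armed bandit (MAB) choosing the next node. Ayache, Dassari and El Rouayheb bound the error of this algorithm in terms of the cumulative gradient variance under optimal sampling. Their argument goes through bandit regret and the ergodicity of non-homogeneous Markov chains.

We prove the bound in a few lines, using only convexity, the Cauchy--Schwarz inequality and the inequality of arithmetic and geometric means. The proof works for any sequence of models and removes two terms from the bound.

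The statement needs one correction: the formula printed for the variance omits the importance weights. Our proof also covers the printed formula when the node costs are bounded away from zero. In general that version is false, as we show with a two-node instance on which the algorithm does not converge. Finally, we prove that a local floor on the bandit weights restores the announced rate when the sample gradients are bounded.
\end{abstract}

\section{Introduction}

\subsection{Overview and Motivation}

\IEEEPARstart{F}{ederated} learning trains a model on data that stays on the devices owning it. A random walk (RW) does this with little communication: one device updates the model and hands it to a neighbor. When the devices hold different kinds of data, the choice of that neighbor matters. Ayache, Dassari and El Rouayheb \cite{ADE} let a sleeping MAB make the choice.

\vspace{1em}
\noindent{\bf The Error Bound.}
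The main result of \cite{ADE}, Theorem~1 there, concerns a convex objective $F$, a connected graph with $N$ nodes, and step sizes $\gamma^{(k)}=k^{-q}$ with $\frac12<q<1$. It asserts that the averaged model after $T$ rounds satisfies
\begin{equation}\label{eq:source}
\EE\big[F(\bar w^{(T)})-F(w^*)\big]\le
\frac{\frac{cD^2}{\ln(1/\mu_{\mathcal G})}+NE+\frac12R+3C^*}{T^{1-q}},
\end{equation}
where
\[
R=\tfrac12\|w^{(0)}-w^*\|^2,\qquad
E=\sum_{k=1}^T\gamma^{(k)}\Big(\frac1{2k}+\frac1{\sqrt k}\Big).
\]
Here $D$ bounds the squared local gradients, $\mu_{\mathcal G}\in(0,1)$ is a spectral parameter, and $c$ is an unspecified constant. The quantity $C^*$ is described as the gradient variance accumulated under the optimal sampling strategy.

\vspace{1em}
\noindent{\bf Variance vs.\ Error.}
The second moment of an unbiased gradient estimate is at least the squared norm of the gradient. On a bounded domain, the norm of the gradient in turn controls the error. So $C^*$ already controls the sum of the squared errors. Since the step sizes are square summable, this gives \eqref{eq:source} without any study of the walk.

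\subsection{Contribution}

\begin{itemize}
\item We give an elementary proof of \eqref{eq:source} under the assumptions of \cite{ADE}. It keeps the factor $3$, gives an explicit $c$, and does not need the terms $NE$ and $R/2$ (Theorem~\ref{thm:main}).

\item The formula displayed for $C^*$ in \cite{ADE} differs from the variance that it is said to represent. Our proof covers that formula too when the node costs are bounded away from zero. We show that it makes \eqref{eq:source} false in general. The same example shows that the announced rate $\OO(T^{q-1})$ fails for the algorithm of \cite{ADE}, however $C^*$ is defined (Theorem~\ref{thm:counter}).

\item We recover that rate, for bounded sample gradients, by changing one line of the algorithm (Theorem~\ref{thm:floor}).
\end{itemize}

\subsection{Prior Work}

\noindent{\bf Random Walk Learning.}
The works \cite{JRJ,Duchi,Sun} established guarantees for first-order methods with Markovian samples. The analysis in \cite{ADE} builds on \cite{Sun,AE} and compares each iterate with one that is a mixing time older. It also invokes a regret lemma, a convergence rate for the transition matrices, and a theorem on strongly ergodic chains. We know of no other proof of \eqref{eq:source}, and ours uses none of these steps.

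In \cite{Liu}, it was observed that a weighted walk can be trapped near a few nodes, which slows down learning. Theorem~\ref{thm:counter} shows a related effect for an adaptive walk, where convergence is lost altogether.

\vspace{1em}
\noindent{\bf Adaptive Markov Sampling.}
Recent works treat transition kernels that depend on the iterate \cite{Che,Paul} and more general dependent observations \cite{Fort}. They impose uniform mixing and moment conditions. These are not available for the algorithm of \cite{ADE}, whose importance weights can grow without bound. Our proof of Theorem~\ref{thm:floor} applies the classical method of the Poisson equation and summation by parts \cite{BMP}, which is also used in \cite{Karimi,Paul}.

\vspace{1em}
\noindent{\bf Multi-Armed Bandit Sampler.}
Sampling in proportion to the gradient norms minimizes the variance \cite{ZZ}. Salehi, Celis and Thiran \cite{SCT} designed a bandit sampler whose cumulative second moment is asymptotically within a factor $3$ of the optimum. The regret lemma of \cite{ADE} has the same form. Following EXP3 \cite{Auer}, the sampler of \cite{SCT} keeps all probabilities away from zero. Our floor is a local version of that safeguard.

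\subsection{Organization}

Sections~\ref{sec:setup} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:sampling} defines $C^*$. Section~\ref{sec:results} states the results, and Section~\ref{sec:proof} contains the entire proof of the error bound. The appendices prove the complementary results, on which that proof does not depend.

\section{Setup}\label{sec:setup}

\subsection{Network Model}
The network is a connected undirected graph $\mathcal G$ on $[N]=\{1,\dots,N\}$, with a self-loop at each node. We write $i\sim j$ when $i$ and $j$ are adjacent.

\subsection{Data Model}
Node $i$ holds $n$ data points $\xi_{i,1},\dots,\xi_{i,n}$ and has a local objective $F_i$. As in \cite{ADE}, a uniformly drawn data point gives an unbiased estimate of the local gradient:
\begin{equation}\label{eq:unbiased}
\nabla F_i(w)=\frac1n\sum_{j=1}^n\nabla F_i(w;\xi_{i,j}).
\end{equation}

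\subsection{Learning Objective}
The feasible set $\W\subset\mathbb R^d$ is compact and convex, with diameter $\Delta$ in the Euclidean norm $\|\cdot\|$. Let $w^*$ minimize $F=\frac1N\sum_iF_i$ over $\W$. The error of a model $w$ is
\[
\delta(w)=F(w)-F(w^*)\ge0 .
\]

\begin{assumption}\label{ass:convex}
Each $F_i$ is convex and differentiable on $\W$.
\end{assumption}

\begin{assumption}\label{ass:grad}
For some $D>0$, we have $\|\nabla F_i(w)\|^2\le D$ for all $i\in[N]$ and $w\in\W$.
\end{assumption}

\subsection{Model Update}
Fix $\frac12<q<1$ and let $\gamma^{(k)}=k^{-q}$. This choice meets the step size assumption of \cite{ADE}, and
\[
\sum_{k=1}^T\gamma^{(k)}\ge T^{1-q},\qquad
\sum_{k=1}^\infty(\gamma^{(k)})^2=\zeta(2q)<\infty .
\]
At round $k$, the active node $i^{(k)}$ draws one of its data points $\xi^{(k)}$ uniformly and sets
\begin{equation}\label{eq:update}
w^{(k+1)}=\Pi_\W\Big(w^{(k)}-\frac{\gamma^{(k)}}{p^{(k)}(i^{(k)})}\nabla F_{i^{(k)}}(w^{(k)};\xi^{(k)})\Big).
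\end{equation}
Here $\Pi_\W$ is the projection onto $\W$, and $p^{(k)}$ is the sampling distribution defined in the next section. The output is
\[
\bar w^{(T)}=\frac{\sum_{k=1}^T\gamma^{(k)}w^{(k)}}{\sum_{k=1}^T\gamma^{(k)}} .
\]

\section{Random Walk Algorithm}\label{sec:alg}

Algorithm~\ref{alg} restates the method of \cite{ADE}. We call the control weights $z^{(k)}$ to distinguish them from the exponent $q$. The parameters are
\[
\eta=\sqrt{\frac{\ln N}{NT}},\qquad
\lambda^{(k)}=\sqrt{\frac{2^{N+2}\ln T}{k}}+\frac{2^{N+2}\ln T}{3k},
\]
and the cost of node $i$ at the model $w$ is
\begin{equation}\label{eq:cost}
g_i(w)=\frac1{n^2}\sum_{j=1}^n\|\nabla F_i(w;\xi_{i,j})\|^2 .
\end{equation}
No formula for the cost estimate $\hat c^{(k)}$ is given in \cite{ADE}. Our results hold whether it is the exact cost $g_{i^{(k)}}(w^{(k)})$, the squared norm of the sampled gradient, or that squared norm divided by $n$.

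\begin{algorithm}[ht]
\caption{Sleeping MAB Random Walk SGD \cite{ADE}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $z^{(0)}\equiv1$ and $p^{(0)}\equiv1/N$. Draw $i^{(0)}\in[N]$ and $w^{(1)}=w^{(0)}\in\W$ uniformly.
\FOR{$k=1,\dots,T$}
\STATE Set $P^{(k)}(i,j)=z^{(k-1)}(j)/\sum_{l\sim i}z^{(k-1)}(l)$ for $j\sim i$, and $P^{(k)}(i,j)=0$ otherwise.
\STATE Set $p^{(k)}=p^{(k-1)}P^{(k)}$ and $\bar P^{(k)}(i)=\frac1k\sum_{t=1}^kP^{(t)}(i^{(t-1)},i)$.
\STATE Draw $i^{(k)}$ from $P^{(k)}(i^{(k-1)},\cdot)$, apply \eqref{eq:update}, and compute $\hat c^{(k)}$.
\STATE Set $s^{(k)}=\eta\,\hat c^{(k)}/\big(\bar P^{(k)}(i^{(k)})+\lambda^{(k)}\big)$.
\STATE Set $z^{(k)}(i^{(k)})=z^{(k-1)}(i^{(k)})\exp(-s^{(k)})$ and keep the other weights.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Node Sampling Strategy}\label{sec:sampling}

In \cite[Sec.~IV]{ADE}, the variance of a sampling distribution $p$ is measured by the second moment $\sum_ig_i(w)/p(i)$. By the Cauchy--Schwarz inequality, the best choice is $p(i)\propto\sqrt{g_i(w)}$, with value
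\[
V(w)=\Big(\sum_{i=1}^N\sqrt{g_i(w)}\Big)^2 .
\]
The cumulative variance under optimal sampling is therefore
\begin{equation}\label{eq:Cstar}
C^*=\sum_{k=1}^T\EE\,V(w^{(k)}).
\end{equation}
This is the meaning given to $C^*$ in the paragraph that follows Theorem~1 of \cite{ADE}. Definition \eqref{eq:Cstar} optimizes $p$ separately in every round. Requiring $p$ to be fixed over time, as in \cite{SCT}, or to respect the graph can only increase $C^*$. Our bound thus covers those variants as well.

The formula displayed inside that theorem has no importance weights. Read literally, it defines the smaller quantity
\begin{equation}\label{eq:Ccirc}
C^\circ=\min_p\sum_{k=1}^T\EE\sum_{i=1}^Np(i)\,g_i(w^{(k)}).
\end{equation}
This minimum is attained by putting all the mass on a single node. We treat both quantities.

\section{Main Results}\label{sec:results}

\subsection{Error Bound}

\begin{theorem}\label{thm:main}
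Suppose that Assumptions~\ref{ass:convex} and~\ref{ass:grad} hold. Let $w^{(1)},\dots,w^{(T)}$ be the iterates of Algorithm~\ref{alg}, or any other random points of $\W$.
\begin{enumerate}
\item[(a)] With $\kappa=n\Delta^2/N^2$,
\begin{equation}\label{eq:main}
\EE\big[F(\bar w^{(T)})-F(w^*)\big]\le\frac{\kappa\,\zeta(2q)/12+3C^*}{T^{1-q}} .
\end{equation}
\item[(b)] If $g_i(w)\ge\sigma>0$ for all $i$ and all $w\in\W$, then \eqref{eq:main} also holds with $C^\circ$ in place of $C^*$ and $\kappa=D\Delta^2/\sigma$.
\end{enumerate}
In either case, the corresponding form of \eqref{eq:source} holds for all $T\ge1$ and $\mu_{\mathcal G}\in(0,1)$, with
\[
c=\frac{\kappa\,\zeta(2q)}{12D^2}\,\max\{1,\ln(1/\mu_{\mathcal G})\}.
\]
\end{theorem}

Part (b) applies, for example, to logistic regression with nonzero feature vectors, because its sample gradients are continuous and never vanish.

The constant $c$ is described in \cite{ADE} only as depending on the convexity constants and the step size. In part (a), ours depends on $\Delta$, $D$ and $q$, decreases with $N$, and has two further factors.
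\begin{itemize}
\item The factor $n$ comes from the normalization $1/n^2$ in \eqref{eq:cost}. The actual second moment of the estimate in \eqref{eq:update} has $1/n$ there. With that normalization, the same proof gives $\kappa=\Delta^2/N^2$.
\item The factor $\max\{1,\ln(1/\mu_{\mathcal G})\}$ equals $1$ when $\mu_{\mathcal G}\ge1/e$. Such a choice is always admissible, since \cite{ADE} asks only that $\sqrt{\beta_2}<\mu_{\mathcal G}<1$, where $\beta_2$ is the second eigenvalue of the limiting transition matrix.
\end{itemize}
Appendix~\ref{app:constant} shows that, with the conventions of \cite{ADE}, no $c$ can be uniform over the datasets or as $\mu_{\mathcal G}\to0$.

\subsection{Convergence Guarantees}

Inequality \eqref{eq:source} does not by itself give a rate, because $C^*$ can grow linearly in $T$. The next result shows that no other proof can supply the rate, or establish \eqref{eq:source} with $C^\circ$ in general.

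\begin{theorem}\label{thm:counter}
There is a two-node instance satisfying Assumptions~\ref{ass:convex} and~\ref{ass:grad} such that $C^\circ=0$ for all $T$ and, for every $q\in(\frac12,1)$, Algorithm~\ref{alg} has
\[
\lim_{T\to\infty}\EE\big[F(\bar w^{(T)})-F(w^*)\big]=\frac19 .
\]
\end{theorem}

Since $E$ and $R$ are bounded, the right side of \eqref{eq:source} with $C^\circ$ tends to zero on this instance, for any constants $c$ and $\mu_{\mathcal G}$.

The failure occurs because one node's weight becomes negligible next to its neighbor's. To prevent this, fix $\varepsilon\in(0,1)$ and replace the weight update at $i=i^{(k)}$ by
\begin{equation}\label{eq:floor}
z^{(k)}(i)=\max\Big\{z^{(k-1)}(i)\exp(-s^{(k)}),\ \varepsilon\max_{j\sim i,\ j\ne i}z^{(k-1)}(j)\Big\}.
\end{equation}
The active node already collects these neighboring weights to choose its successor.

\begin{theorem}\label{thm:floor}
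Suppose that Assumptions~\ref{ass:convex} and~\ref{ass:grad} hold and that all sample gradients have norm at most $G$ on $\W$. Then Algorithm~\ref{alg} with the update \eqref{eq:floor} satisfies
\[
\EE\big[F(\bar w^{(T)})-F(w^*)\big]\le\frac{K}{T^{1-q}},
\]
where $K$ depends only on $N,\varepsilon,G,\Delta$ and $q$.
\end{theorem}

We do not optimize $K$, and our proof does not express it through a spectral gap.

\section{Proof of the Error Bound}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $w\in\W$,
\[
\delta(w)\overset{(i)}{\le}\Delta\|\nabla F(w)\|
\overset{(ii)}{\le}\frac{\Delta}{N}\sum_{i=1}^N\frac1n\sum_{j=1}^n\|\nabla F_i(w;\xi_{i,j})\|
\overset{(iii)}{\le}\frac{\Delta}{N}\sum_{i=1}^N\sqrt{n\,g_i(w)}
=\sqrt{\kappa V(w)} .
\]
Step $(i)$ uses convexity, in the form $\delta(w)\le\langle\nabla F(w),w-w^*\rangle$. Step $(ii)$ uses \eqref{eq:unbiased} and the triangle inequality. Step $(iii)$ is the Cauchy--Schwarz inequality.

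Since $ab\le a^2/12+3b^2$, it follows that
\begin{equation}\label{eq:amgm}
\gamma^{(k)}\delta(w^{(k)})\le\frac{\kappa}{12}(\gamma^{(k)})^2+3V(w^{(k)}).
\end{equation}
Convexity and $\sum_{k\le T}\gamma^{(k)}\ge T^{1-q}$ give
\begin{equation}\label{eq:jensen}
T^{1-q}\,\delta(\bar w^{(T)})\le\sum_{k=1}^T\gamma^{(k)}\delta(w^{(k)}).
\end{equation}
Substituting \eqref{eq:amgm} into \eqref{eq:jensen} and taking expectations proves (a).

For (b), we have $\delta(w)\le\Delta\sqrt D\le\sqrt{\kappa\min_ig_i(w)}$. Hence \eqref{eq:amgm} holds with $\min_ig_i$ in place of $V$, and $\sum_k\EE\min_ig_i(w^{(k)})\le C^\circ$ finishes the argument.

Finally, $cD^2/\ln(1/\mu_{\mathcal G})\ge\kappa\,\zeta(2q)/12$ and $NE+R/2\ge0$, so \eqref{eq:source} follows.
\end{proof}

\appendices

\section{Proof of Theorem~\ref{thm:counter}}

\noindent{\bf The instance.}
Take two adjacent nodes, $\W=[-1,1]$ and $n=3$. The three sample losses at node $1$ are zero. Those at node $2$ are $w$, $w$ and $-w$. Each $F_i$ is the mean of its sample losses. Then
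\[
F(w)=w/6,\qquad w^*=-1,\qquad g_1\equiv0,\qquad g_2\equiv\tfrac13,
\]
so $C^\circ=0$ and $C^*=T/3$. The cost estimate is $0$ at node $1$ and a constant $b\in\{\frac13,1\}$ at node $2$. Thus a visit to node $1$ changes neither the model nor the weights, and the sequence of visited nodes is independent of the sampled data indices.

Let $T\ge2$. The two rows of $P^{(k)}$ coincide, so
\[
p_k:=p^{(k)}(2)=\frac{z^{(k-1)}(2)}{1+z^{(k-1)}(2)}
\]
is also the conditional probability of visiting node $2$ at round $k$. Such a visit multiplies the weight of node $2$ by $e^{-s_k}$, where
\[
s_k=\frac{\eta b}{\bar p_k+\lambda^{(k)}},\qquad \bar p_k=\frac1k\sum_{t=1}^kp_t .
\]
The sequences $p_k$, $\bar p_k$ and $\lambda^{(k)}$ are nonincreasing. Hence $s_k$ is nondecreasing, and $s_k\le\eta/\lambda^{(T)}\le1$.

\vspace{0.5em}
\noindent{\bf Node 2 is rarely visited.}
Fix $m\le T$ and count the visits to node $2$ in rounds $m,\dots,T$. At most $1+(\ln T)/s_m$ of them occur while its weight exceeds $1/T$. Once the weight is at most $1/T$, we have $p_k\le1/T$, so the remaining visits have expected number at most $1$. Therefore
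\begin{equation}\label{eq:count}
\sum_{k=m}^T\EE\,p_k\le2+\frac{\ln T}{\eta b}\big(\EE\,\bar p_m+\lambda^{(m)}\big).
\end{equation}
For $m=1$, this gives $\sum_{k\le T}\EE\,p_k=\OO(\sqrt T\ln^2T)$.

Now take $m=\lceil T/\ln T\rceil$, with $T$ large. The last estimate yields $\EE\,\bar p_m+\lambda^{(m)}=\OO(T^{-1/2}\ln^3T)$, so the right side of \eqref{eq:count} is $\OO(\ln^4T)$. By monotonicity, $\EE\,p_{2m}=\OO(T^{-1}\ln^5T)$. As $q<1$, Markov's inequality shows that the event
\[
A=\{p_{2m}\le T^{-q}/(2e)\}
\]
has probability tending to $1$.

\vspace{0.5em}
\noindent{\bf The updates overshoot.}
Suppose that $A$ holds and $2m\le k\le T$. Since $p_k<p_1=\frac12$, there is a last round $\tau<k$ at which node $2$ was visited. From $s_\tau\le1$ we get $p_\tau\le e\,p_{\tau+1}=e\,p_k$. Before projection, the step at round $\tau$ therefore has length
\[
\frac{\gamma^{(\tau)}}{p_\tau}\ge\frac{T^{-q}}{e\,p_k}\ge2 .
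\]
So $w^{(k)}=w^{(\tau+1)}$ equals $-1$ if the sampled loss was $w$, and $+1$ if it was $-w$. Both $A$ and $\tau$ are determined by the sequence of nodes, which gives $\EE[w^{(k)}\mid A]=-\frac13$.

The rounds $k<2m$ carry a fraction $\OO((m/T)^{1-q})=o(1)$ of the weight in $\bar w^{(T)}$. Thus $\EE\,\bar w^{(T)}\to-\frac13$, and
\[
\EE\,\delta(\bar w^{(T)})=\frac{1+\EE\,\bar w^{(T)}}6\longrightarrow\frac19 .
\]
This proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:floor}}

Since $\delta\le G\Delta$, we may assume $T\ge2$. Implied constants depend only on $N,\varepsilon,G,\Delta$ and $q$. For a matrix, $\|\cdot\|$ denotes the largest absolute row sum. Let $\mathcal H_k$ be the history before $i^{(k)}$ is drawn. It determines $P^{(k)}$, $p^{(k)}$, $\bar P^{(k)}$ and $w^{(k)}$.

\vspace{0.5em}
\noindent{\bf Effect of the floor.}
By induction, the update \eqref{eq:floor} multiplies one weight by a factor in $[\exp(-s^{(k)}),1]$ and preserves $z^{(k)}(i)\ge\varepsilon z^{(k)}(j)$ for all $i\sim j$. Hence $P^{(k)}(i,j)\ge\varepsilon^2/N$ on every edge.

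Put $\theta=(\varepsilon^2/N)^N$. The graph is connected and has self-loops, so a product of $N$ consecutive transition matrices has all entries at least $\theta$. Subtracting $\theta$ from each entry shows that this product contracts the $\ell_1$ norm of zero-sum row vectors by a factor at most $1-\theta$. We also get $p^{(k)}(i)\ge\theta$ for all $k$ and $i$; for $k<N$, this follows from the self-loops and $p^{(0)}\equiv1/N$.

\vspace{0.5em}
\noindent{\bf Slow variation.}
We claim that
\begin{equation}\label{eq:slow}
\EE\sum_{k=1}^{T-1}\gamma^{(k)}\Big(\|P^{(k+1)}-P^{(k)}\|+\|p^{(k+1)}-p^{(k)}\|_1+\|w^{(k+1)}-w^{(k)}\|\Big)=\OO(1).
\end{equation}

Each transition probability is $1$-Lipschitz in the logarithm of any one weight, so $\|P^{(k+1)}-P^{(k)}\|\le Ns^{(k)}$. Write $a_k(i)=P^{(k)}(i^{(k-1)},i)$. Conditioning on $\mathcal H_k$ and using $\hat c^{(k)}\le G^2$ and $k\lambda^{(k)}\ge1$, we obtain
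\[
\EE\sum_{k=1}^T\gamma^{(k)}s^{(k)}
\le\eta G^2\,\EE\sum_{i=1}^N\sum_{k=1}^T\frac{k^{1-q}\,a_k(i)}{1+\sum_{t\le k}a_t(i)}
\le\eta G^2NT^{1-q}\ln(1+T).
\]
The last step uses $k\le T$ and compares the inner sum with $\int_0^Tdx/(1+x)$. The result is $\OO(1)$ because $q>\frac12$. This bounds the first term of \eqref{eq:slow}.

For the second term, the differences $d_k=p^{(k+1)}-p^{(k)}$ satisfy
\[
d_k=d_{k-1}P^{(k+1)}+p^{(k-1)}\big(P^{(k+1)}-P^{(k)}\big).
\]
Both summands have zero sum. Iterating and using the contraction gives
\[
\|d_k\|_1\le2(1-\theta)^{\lfloor k/N\rfloor}+N\sum_{t=1}^k(1-\theta)^{\lfloor(k-t)/N\rfloor}s^{(t)} .
\]
As the step sizes decrease, $\sum_k\gamma^{(k)}\|d_k\|_1\le\frac N\theta\big(2+N\sum_t\gamma^{(t)}s^{(t)}\big)$, which has expectation $\OO(1)$.

For the third term, $\|w^{(k+1)}-w^{(k)}\|\le\gamma^{(k)}G/\theta$. This proves \eqref{eq:slow}.

\vspace{0.5em}
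\noindent{\bf Descent.}
Define a column vector $h_k$ by $h_k(i)=\big(F_i(w^{(k)})-F_i(w^*)\big)/p^{(k)}(i)$. Nonexpansiveness of the projection, \eqref{eq:unbiased} and convexity give
\[
\EE\|w^{(k+1)}-w^*\|^2\le\EE\|w^{(k)}-w^*\|^2-2\gamma^{(k)}\EE\,h_k(i^{(k)})+(\gamma^{(k)}G/\theta)^2 .
\]
Summing over $k$ yields $\sum_{k\le T}\gamma^{(k)}\EE\,h_k(i^{(k)})\le\frac12\big(\Delta^2+\zeta(2q)G^2/\theta^2\big)$.

Let $r_k=p^{(k)}-\mathbf e_{i^{(k)}}$, where $\mathbf e_i$ is the $i$th unit row vector. Then
\[
N\delta(w^{(k)})=p^{(k)}h_k=h_k(i^{(k)})+r_kh_k .
\]
By \eqref{eq:jensen}, it remains to show that $\sum_{k\le T}\gamma^{(k)}\EE[r_kh_k]=\OO(1)$.

\vspace{0.5em}
\noindent{\bf Sampling bias.}
Let $J$ be the all-ones matrix. For an irreducible stochastic matrix $P$, the matrix $I-P+J$ is invertible. Indeed, if $(I-P+J)u=0$, multiplying by a stationary distribution shows that $u$ has zero sum. Then $Pu=u$, so $u$ is constant and hence zero. We may therefore set
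\[
u_k=(I-P^{(k)}+J)^{-1}h_k,\qquad v_k=P^{(k)}u_k .
\]
These vectors are determined by $\mathcal H_k$. Since $r_kJ=0$ and $\EE[r_k\mid\mathcal H_k]=r_{k-1}P^{(k)}$,
\[
\EE[r_kh_k]=\EE[r_ku_k-r_kv_k]=\EE[(r_{k-1}-r_k)v_k].
\]

The stochastic matrices with entries at least $\varepsilon^2/N$ on the edges form a compact set. On this set, $(I-P+J)^{-1}$ is bounded, and it is Lipschitz by the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. Moreover, each $F_i$ is $G$-Lipschitz and $p^{(k)}(i)\ge\theta$. So $v_k$ is a bounded Lipschitz function of $(P^{(k)},p^{(k)},w^{(k)})$.

Summation by parts gives
\[
\sum_{k=1}^T\gamma^{(k)}(r_{k-1}-r_k)v_k
=\gamma^{(1)}r_0v_1-\gamma^{(T)}r_Tv_T+\sum_{k=1}^{T-1}r_k\big(\gamma^{(k+1)}v_{k+1}-\gamma^{(k)}v_k\big).
\]
We have $\|r_k\|_1\le2$ and $\sum_k|\gamma^{(k+1)}-\gamma^{(k)}|\le1$. Together with \eqref{eq:slow}, these bounds show that the right side has expectation $\OO(1)$. \hfill$\square$

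\section{The Constant in Theorem~\ref{thm:main}}\label{app:constant}

Take two adjacent nodes, $\W=[-1,1]$, an even $n$, and $M=2T+1$. At each node, let half of the sample losses be $(1+M)w$ and half be $(1-M)w$. Then $F(w)=w$, $D=1$ and $\Delta=2$.

Every step has length at least $2$ before projection, so it lands on a uniformly random endpoint. Hence $\EE\,\delta(\bar w^{(T)})=1$. On the other hand, $C^*=4T(1+M^2)/n\le1$ for large $n$. Thus \eqref{eq:source} forces
\[
\frac{c}{\ln(1/\mu_{\mathcal G})}\ge T^{1-q}-\OO(1).
\]
As $T$ is arbitrary, $c$ cannot be a function of $D$, $\Delta$, $q$ and the graph alone.

The transition matrices here have rank one, so every $\mu_{\mathcal G}\in(0,1)$ is admissible. Fixing one such instance with $T$ large shows that $c$ must also grow like $\ln(1/\mu_{\mathcal G})$ as $\mu_{\mathcal G}\to0$.

\end{document}
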